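# Exactly solvable symmetry breaking for the attractive log-gas in a Gaussian plus logarithmic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles on the real line with logarithmic interaction in the potential $x^2/2-a\log|x|$, $a>-1$, at inverse temperature $\beta=2c/N$ with $c<0$. We determine all solutions of the mean field equation that have finite entropy and variance. For $a>0$ there is a critical coupling $c_*(a)\in(-1,0)$, the only zero there of an explicit ${}_3F_2$ series. For $c_*\le c<0$ the known even crossover density is the only solution. For $-1<c<c_*$ there are exactly three, and the gas converges to one of the two asymmetric ones. The transition is of second order, and as $c\downarrow-1$ the asymmetric densities collapse onto $\pm\sqrt a$. The proof rests on an exact equation of state, obtained from the zeros of a Stokes multiplier of the $\mathcal{PT}$-symmetric sextic oscillator.

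## 1 Introduction and Main Results

The eigenvalues of the classical random matrix ensembles form a gas with logarithmic interaction. When its inverse temperature is scaled as $\beta=2c/N$, energy and entropy have the same order and the limiting density depends on $c$. For a Gaussian potential Allez, Bouchaud and Guionnet [3] computed this density. Their formula extends to the attractive range $-1<c<0$.

Akemann and Byun [2] considered general potentials, in the plane and on the line. For

$$V_a(x)=\tfrac12x^2-a\log|x|,\qquad a>-1,\tag{1}$$

they found the density

$$\rho_0(x)=\frac{|x|^ae^{-x^2/2}}{Z(c,a)}\,\Big|U\Big(\frac c2,\frac{1-a}2,-\frac{x^2}2\Big)\Big|^{-2},\tag{2}$$

where $U$ is the confluent hypergeometric function of the second kind. They followed it to negative $c$ and conjectured convergence to a Dirac mass at $c=-1$, see [2, Fig. 3].

The density (2) is even. This is forced for $c\ge0$, where the free energy is strictly convex. For $a>0$, however, $V_a$ has two wells, and attracting particles may prefer to share one of them. We ask whether they do, at which coupling, and what then replaces (2).

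For $c<0$ the mean field equation is the nonlocal Liouville equation $(-\Delta)^{1/2}\phi=e^{-V_a}e^{\phi}$ with total mass $2\pi|c|$. At $a=0$ uniqueness follows from displacement convexity [7]. Ahrend and Lenzmann [1] proved symmetry and a uniqueness theorem for regular, symmetric decreasing weights. Pure power weights are studied in [11], and examples of non-uniqueness are constructed perturbatively in [5]. For stability and uniqueness on the torus we refer to [10]. We know of no earlier case in which all solutions on the line have been found across a symmetry breaking transition.

Our method has two steps. First, the Ward identity gives a Riccati equation for the resolvent, as in [2, 3]. Without evenness it contains the unknown mean of the density. At fixed $\beta$ such a parameter describes the filling of the two wells, cf. [8]. Second, we show that the mean is fixed by the equality of two values of a Stokes multiplier. This multiplier is the spectral determinant of a $\mathcal{PT}$-symmetric sextic oscillator, whose zeros are real by an argument of Dorey, Dunning and Tateo [12]. In the range where solutions exist, exactly one zero is negative. Its competition with all the others produces the transition.

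We now state the results. Throughout we write $\kappa=-c$. The Gibbs measure is

$$d\mathbf P_N\propto\prod_{i<j}|x_i-x_j|^{2c/N}\prod_{j=1}^Ne^{-V_a(x_j)}dx_j .\tag{3}$$

Let $\mathcal P$ be the set of probability densities on $\mathbb R$ with finite entropy and second moment. For $\rho\in\mathcal P$ put $\Phi_\rho(x)=\int\log|x-y|\rho(y)dy$, and define the free energy

$$F[\rho]=\int\big(\log\rho+V_a+\kappa\Phi_\rho\big)\rho\,dx .$$

A *solution* is a density $\rho\in\mathcal P$ that satisfies the mean field equation

$$\rho(x)=\mathrm{const}\cdot|x|^a\,e^{-x^2/2-2\kappa\Phi_\rho(x)}.\tag{4}$$

The critical coupling is determined by the series

$$T(a,c)={}_3F_2\Big(-\frac a2,\frac c2,\frac c2;\frac{1+c}2,\frac{1+c}2;1\Big)=\sum_{n\ge0}\frac{(-a/2)_n}{n!}\,\frac{(c/2)_n^2}{((1+c)/2)_n^2}.\tag{5}$$

Its terms are $O(n^{-2-a/2})$, and it is analytic for $a>-1$, $c>-1$.

**Theorem 1.** *Let $a>-1$ and $c<0$.*

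*(i) If $c\le-\min(2,1+a)$, there is no solution. Otherwise there is exactly one even solution. It is (2), with*

$$Z(c,a)=2^{(1+a)/2}\,\Gamma\Big(1+\frac c2\Big)\Gamma\Big(\frac{1+a+c}2\Big).$$

*(ii) For $a>0$ the function $T(a,\cdot)$ has exactly one zero $c_*(a)$ in $(-1,0)$. This zero increases from $-1$ to $0$ as $a$ runs through $(0,\infty)$. If $a>0$ and $-1<c<c_*(a)$, there are exactly two solutions $\rho_\pm$ that are not even. They are mirror images of each other, with means $\pm m_*$, $m_*>0$. For all other parameters every solution is even.*

*(iii) Let $c>-\min(1,1+a)$. The minimisers of $F$ are $\rho_+$ and $\rho_-$ when these exist. Otherwise $\rho_0$ is the only minimiser.*

*(iv) Let $a>0$. There are constants $b_1,b_2>0$, depending on $a$, such that*

$$m_*\sim b_1\sqrt{c_*-c},\qquad F[\rho_\pm]-F[\rho_0]\sim-b_2\,(c_*-c)^2\qquad\text{as }c\uparrow c_*.$$

*As $c\downarrow-1$, the densities $\rho_\pm$ converge weakly to $\delta_{\pm\sqrt a}$.*

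**Corollary 2.** *Let $a>-1$ and $-\min(1,1+a)<c<0$. If $a>0$ and $c<c_*(a)$, the empirical measure under $\mathbf P_N$ converges in law to a random density, equal to $\rho_+$ or $\rho_-$ with probability $1/2$ each. Otherwise it converges in probability to $\rho_0$.*

**Remark.** Below $c_*$ the limiting two-point function is $\frac12(\rho_+^{\otimes2}+\rho_-^{\otimes2})$, so it does not factorise. The limiting one-point function $\frac12(\rho_++\rho_-)$ also differs from (2): by (11) below, its fourth moment is smaller by $\kappa m_*^2$.

For $a>0$ the density (2) passes continuously through $c=-1$ without collapsing. For $a\le0$ it collapses onto the origin at $c=-1-a$, again by (11).

The constant $Z(c,a)$ was computed numerically in [2]. It can also be read off from the high temperature Laguerre density of [4].

Theorem 1 follows from the solution of a more general problem. For $h\in\mathbb R$, call $\rho\in\mathcal P$ an *$h$-solution* if it satisfies (4) with the additional factor $e^{(h/2)\operatorname{sgn}x}$ on the right. Thus $h$ is a field that favours one well.

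For $\kappa<1+a$, let $0<E_0<E_1<\cdots$ be the eigenvalues of

$$-y''+\Big(t+\frac at\Big)y'-\kappa y=\frac Et\,y\quad(t>0),\qquad y(0)=0,\quad y\text{ of polynomial growth}.\tag{6}$$

Define an increasing bijection $\Theta$ of $\mathbb R$ and real numbers $\mu_j$ by

$$\Theta(\mu)=\frac{\pi\kappa}2+\sum_{k\ge0}\arctan\frac\mu{E_k},\qquad\Theta(\mu_j)=j\pi\quad(j\in\mathbb Z).\tag{7}$$

Finally, let $u(z;\mu)$ be the solution of the biconfluent Heun equation

$$u''+\Big(z-\frac az\Big)u'-\Big(\kappa+\frac\mu z\Big)u=0\tag{8}$$

with $u\sim z^\kappa$ at infinity in the upper half-plane.

**Theorem 3.** *Let $a>-1$ and $\kappa>0$. If $\kappa\ge\min(2,1+a)$, there is no $h$-solution for any $h$. Otherwise $\mu_0<0<\mu_1$, and we put $r=\min(|\mu_0|,\mu_1)$. The map $\rho\mapsto\mu=\kappa\int x\rho\,dx$ is then a bijection from the set of all $h$-solutions, $h\in\mathbb R$, onto $(-r,r)$. The field that belongs to $\mu$ is*

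$$h(\mu)=-2\sum_{j\ge0}\operatorname{artanh}\frac\mu{\mu_j},\tag{9}$$

*and the corresponding density satisfies*

$$\rho_\mu(x)\propto\frac{e^{(h/2)\operatorname{sgn}x}\,|x|^ae^{-x^2/2}}{|u(x;\mu)|^2},\qquad\int_0^\infty\rho_\mu\,dx=\frac{\Theta(\mu)}{\pi\kappa}.$$

▷ **Even integer $a$.** Here the order parameter is algebraic. Define polynomials by $P_0=1$, $P_1=\mu$ and

$$P_{k+1}=\mu P_k+k(a+1-k)(k-1+c)P_{k-1}.$$

These are of the type introduced by Bender and Dunne [6]. We show that $|c|m_*$ is a root of $P_{a+1}$. For $a=2$ this gives

$$c_*=-\frac12,\qquad m_*=\frac{\sqrt{-2-4c}}{|c|}\qquad\big(-1<c<-\tfrac12\big).$$

For $a=4$, the equation $T=0$ becomes $8c^2+24c+9=0$, so $c_*=-\frac34(2-\sqrt2)$.

▷ **The case $a=1/2$.** All terms of (5) after the first are negative, so $T<1-c^2/(4(1+c)^2)$ and $c_*>-2/3$. The value $c=-0.9$ in [2, Fig. 3] therefore lies in the broken phase.

In Section 2 we derive the linear equation (8). Section 3 treats its Stokes multiplier. In Section 4 we prove the equation of state and count the solutions. Section 5 deals with the free energy and the large-$N$ limit. The letter $K$ denotes positive constants that may change from line to line.

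## 2 The Ward Identity and its Linearisation

### 2.1 The Ward identity

Let $\kappa>0$ and let $\rho$ be an $h$-solution, with moments $m_k$. Young's inequality gives

$$\rho(y)\log\frac1{|x-y|}\le2\rho(y)\log\rho(y)+2|x-y|^{-1/2}.$$

Integrating over $|x-y|<1$ shows that $\Phi_\rho$ is bounded below. Hence $\rho\le K|x|^ae^{-x^2/2}$, and $\rho\in L^p$ for some $p>1$. It follows that $\Phi_\rho$ is locally absolutely continuous. Its derivative is the principal value of $\int\rho(y)(x-y)^{-1}dy$, which converges in $L^p$.

Let $\psi$ be smooth, with $\psi$ and $\psi'$ of polynomial growth and $\psi(0)=0$. Then $\psi\rho$ is bounded and absolutely continuous, also at the origin. Integrating its derivative and symmetrising the interaction term, we obtain

$$\int\Big[\psi'(x)-\Big(x-\frac ax\Big)\psi(x)\Big]\rho(x)dx=\kappa\iint\frac{\psi(x)-\psi(y)}{x-y}\rho(x)\rho(y)\,dx\,dy.\tag{10}$$

The choices $\psi=x$ and $\psi=x^3$ give

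$$m_2=1+a-\kappa,\qquad m_4=(3+a-2\kappa)m_2-\kappa m_1^2 .\tag{11}$$

In particular $\kappa<1+a$.

Now take $\psi=x/(z-x)$ and put $G(z)=\int\rho(x)(z-x)^{-1}dx$. Then (10) reads

$$G'+\kappa G^2+\Big(z-\frac az\Big)G=1+\frac{m_1}z .$$

Up to the sign convention for $G$, the equation solved in [2] is the case $m_1=0$. It follows that

$$u(z)=\exp\Big(\kappa\int\log(z-x)\rho(x)dx\Big),\qquad\operatorname{Im}z>0,\tag{12}$$

solves (8) with $\mu=\kappa m_1$. It satisfies $u\sim z^\kappa$, and it extends continuously and without zeros to the closed half-plane. On the real line,

$$|u(x)|=e^{\kappa\Phi_\rho(x)},\qquad\arg u(x)=\pi\kappa\int_x^\infty\rho\,dy.\tag{13}$$

### 2.2 Distinguished solutions of the linear equation

In this subsection and in Section 3 we allow any $a>-1$, $\kappa\in\mathbb R$ and $\mu\in\mathbb C$. We use the standard asymptotic theory at an irregular singular point [15, 17]. It provides two solutions of (8).

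* The solution $u$ is recessive along the positive imaginary axis. It satisfies $u\sim z^\kappa$ and $u'=O(|z|^{\kappa-1})$, uniformly for $0\le\arg z\le\pi$.
* The solution $v$ is recessive along the positive real axis. There $v\sim x^{a-1-\kappa}e^{-x^2/2}$ and $v'\sim-xv$.

Each is determined by its behaviour on the ray where it is recessive. Both are analytic in the parameters and entire in $\mu$, and the asymptotics are locally uniform in the parameters. In particular, (12) equals $u(z;\kappa m_1)$.

The origin is a regular singular point with exponents $0$ and $1+a$. The solution $f=\sum_{k\ge0}f_kz^{1+a+k}$ with $f_0=1$ is given by

$$(k+1)(k+2+a)f_{k+1}=\mu f_k-(k+a-\kappa)f_{k-1}.\tag{14}$$

By reduction of order, $u$ and $v$ have limits at the origin, locally uniformly in the parameters. Moreover

$$uf'-u'f=(1+a)\,u(0)\,z^ae^{-z^2/2},\tag{15}$$

and likewise for $v$.

On the imaginary axis we write $y(t)=e^{-i\pi\kappa/2}u(it)$ and $\omega(t)=t^{-a}e^{-t^2/2}$. Then

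$$-(\omega y')'-\kappa\omega y=-i\mu\,\omega y/t,\qquad y\sim t^\kappa\quad(t\to\infty).\tag{16}$$

We define the entire functions $A(\mu)=y(0)$ and $D(\mu)=v(0)$.

For $x>0$ put $u^*(x;\mu)=\overline{u(x;\bar\mu)}$. This also solves (8), and $u-u^*=o(x^\kappa)$. We may therefore define the *Stokes multiplier* $C(\mu)$ by the first of the following identities. The second follows from the asymptotics of $u^*$ and $v$:

$$u-u^*=2iC(\mu)\,v,\qquad u'u^*-u\,{u^*}'=-2iC(\mu)\,x^ae^{-x^2/2}.\tag{17}$$

For real $\mu$, uniqueness of $u$ gives the symmetry

$$u(z;\mu)=e^{i\pi\kappa}\,\overline{u(-\bar z;-\mu)}.\tag{18}$$

Consequently, for real $\mu$,

$$\operatorname{Im}\big(u'(x)\overline{u(x)}\big)=-C(\pm\mu)\,|x|^ae^{-x^2/2},\qquad\pm x>0.\tag{19}$$

The next estimate is classical for polynomial potentials [17]. We include a proof for our equation.

**Lemma 4.** *The entire functions $A$ and $C$ have order at most $2/3$.*

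*Proof.* Put $M=2+|\mu|+|\kappa(1+a-\kappa)|$ and write $y'/y=\kappa/t+\xi$. Equation (16) holds if

$$\xi(t)=-\int_t^\infty e^{(t^2-s^2)/2}\Big[\frac{i\mu}s+\frac{\kappa(1+a-\kappa)}{s^2}+\frac{a-2\kappa}s\,\xi(s)-\xi(s)^2\Big]ds .$$

We have $\int_t^\infty e^{(t^2-s^2)/2}s^{-1}ds\le t^{-2}$. Let $R=K_0M^{1/3}$, with $K_0$ large depending on $a$ and $\kappa$. On $[R,\infty)$ the right-hand side is then a contraction of the ball $\sup t^2|\xi|\le2M$. Hence $y=t^\kappa\exp(-\int_t^\infty\xi)$ there, and

$$|u(iR)|+|u'(iR)|\le e^{KM^{2/3}}.$$

In terms of $\vartheta=z\,d/dz$, equation (8) is

$$\vartheta^2u+(z^2-1-a)\vartheta u-(\kappa z^2+\mu z)u=0.$$

For $|z|\le R$ the two coefficients are $O(R^2)$ and $O(R^4)$. Apply Gronwall's inequality to $(u,R^{-2}\vartheta u)$ in the variable $\log z$. At $x=\varepsilon/M$, for any fixed $\varepsilon\in(0,1)$, this gives

$$|u|+|u'|\le\exp(KM^{2/3}\log M).$$

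The same bound holds for $u^*$. By (14), $|f_k|\le(KM)^k$. So for small $\varepsilon$, both $f$ and $f'$ are bounded at this point by a power of $M$. Now use (15) and (17). □

## 3 The Stokes Multiplier

### 3.1 Expansion at $\mu=0$

The second formula below amounts to a sum rule for the zeros of $C$. Hypergeometric sum rules for related spectral problems can be found in [18].

**Lemma 5.** *For $a>-1$ we have*

$$C(0)=-\frac{2^{\kappa+(1-a)/2}\,\pi}{\Gamma(-\frac\kappa2)\,\Gamma(\frac{1+a-\kappa}2)}.\tag{20}$$

*If also $\kappa<1$, then*

$$C'(0)=\frac{2^{\kappa-1-a/2}\,\pi^2}{\Gamma(1+\frac a2)\,\Gamma(\frac{1-\kappa}2)^2}\;T(a,-\kappa).\tag{21}$$

*Proof.* Both sides of each identity are real analytic in $(a,\kappa)$. We may therefore assume $-1<a<0$ and $\alpha:=-\kappa/2>0$.

Let $\mu$ be real. Near the origin $y=A(1+O(t))+Bt^{1+a}(1+O(t))$. Put

$$\Lambda(\mu)=(1+a)B\bar A=\lim_{t\to0}\omega y'\bar y .$$

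Letting $x\downarrow0$ in (19) gives

$$C(\mu)=\cos\frac{\pi a}2\,\operatorname{Re}\Lambda+\sin\frac{\pi a}2\,\operatorname{Im}\Lambda.\tag{22}$$

Set $\nu=(1+a)/2$. At $\mu=0$ we have $y=2^{\kappa/2}U(\alpha,1-\nu,t^2/2)$. The connection formula for $U$ [16, §13.2] gives

$$A=2^{\kappa/2}\frac{\Gamma(\nu)}{\Gamma(\alpha+\nu)},\qquad B=2^{\kappa/2-\nu}\frac{\Gamma(-\nu)}{\Gamma(\alpha)}.$$

Since $\nu\Gamma(\nu)\Gamma(-\nu)=-\pi/\cos(\pi a/2)$, formula (20) follows.

Next, $\Lambda(-\mu)=\overline{\Lambda(\mu)}$, so $\operatorname{Re}\Lambda$ is even. Multiplying (16) by $\bar y$ and integrating gives $\operatorname{Im}\Lambda=-\mu\int_0^\infty|y|^2\omega\,dt/t$. By (22),

$$C'(0)=-2^{\kappa-1-a/2}\sin\frac{\pi a}2\int_0^\infty U(\alpha,1-\nu,s)^2\,s^{-1-a/2}e^{-s}ds.$$

Insert twice the representation

$$U(\alpha,1-\nu,s)=\frac1{\Gamma(\alpha)}\int_0^1e^{-sp/(1-p)}p^{\alpha-1}(1-p)^{\nu-1}dp$$

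and integrate over $s$ first. The integral becomes

$$\frac{\Gamma(-a/2)}{\Gamma(\alpha)^2}\int_0^1\!\!\int_0^1\frac{(pq)^{\alpha-1}(1-pq)^{a/2}}{\sqrt{(1-p)(1-q)}}\,dp\,dq=\frac{\pi\,\Gamma(-a/2)}{\Gamma(\alpha+\frac12)^2}\,T(a,-\kappa),$$

where we expanded $(1-pq)^{a/2}$ and used the beta integral. Finally, $-\sin(\pi a/2)\Gamma(-a/2)=\pi/\Gamma(1+a/2)$. □

### 3.2 The problem on the imaginary axis

**Lemma 6.** *Let $\kappa<1+a$. The eigenvalues of (6) form an infinite sequence of positive numbers with $\sum1/E_k<\infty$, and*

$$A(\mu)=A(0)\prod_{k\ge0}\Big(1+\frac{i\mu}{E_k}\Big),\qquad A(0)>0.\tag{23}$$

*For real $\mu$, the function $u$ has no zero on $i[0,\infty)$. The continuous argument of $u$ on this ray that tends to $\pi\kappa/2$ at infinity equals $\Theta(\mu)$ at the origin.*

*Proof.* Suppose that $y(t_0)=0$ for some $t_0\ge0$. If $t_0=0$, then $y$ is $t^{1+a}$ times an analytic function. The function $\chi=t^{1+a}$ satisfies $-(\omega\chi')'=(1+a)\omega\chi$. Multiplying (16) by $\bar y$ and integrating by parts, we find

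$$-i\mu\int_{t_0}^\infty\frac{|y|^2}t\,\omega\,dt=\int_{t_0}^\infty\Big(\chi^2\big|(y/\chi)'\big|^2+(1+a-\kappa)|y|^2\Big)\omega\,dt>0.$$

Hence $-i\mu>0$. So $y$ has no zero on $[0,\infty)$ when $\mu$ is real. At $\mu=0$ it is real and therefore positive.

The zeros of $A$ are the points $iE$ with $E$ an eigenvalue of (6), and we have just seen that $E>0$. They are simple, because differentiation of the Wronskian (15) gives $A'(iE)$ as a non-zero multiple of $\int_0^\infty y^2\omega\,dt/t$, with $y$ real.

There are infinitely many of them. Indeed, for $\mu=iE$ the real function $y$ acquires arbitrarily many zeros as $E\to\infty$, by Sturm comparison. The number of zeros is finite for each $E$, locally bounded, and can change only when $y(0)=0$.

Lemma 4 and Hadamard's theorem give (23). The last assertion holds at $\mu=0$. It extends to all real $\mu$ by continuity, since $u(0)=|A(\mu)|e^{i\Theta(\mu)}$. □

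### 3.3 The zeros of the Stokes multiplier

After the substitution $z=s^2$, the normal form of (8) is a sextic oscillator with a centrifugal term, and $\mu$ is proportional to the energy. The reality argument below is that of [12], where continuation in the parameters is also used to prove positivity of the spectrum. We need the exact label of every zero.

**Proposition 7.** *Let $a>-1$ and $\kappa<1+a$. The zeros of $C$ are the $\mu_j$ with $j\ge0$. The zeros of $D$ are the $\mu_j$ with $j<0$. All of them are simple.*

*Proof.* Let $x\downarrow0$ in the first identity of (17). By (23),

$$2i\,C(\mu)D(\mu)=e^{i\pi\kappa/2}A(\mu)-e^{-i\pi\kappa/2}A(-\mu).$$

Comparing the factors in (23) shows that $|A(\mu)|\neq|A(-\mu)|$ when $\mu$ is not real. For real $\mu$ the identity reads $CD=|A|\sin\Theta$, and $\Theta'>0$. So the zeros of $CD$ are exactly the $\mu_j$, $j\in\mathbb Z$, and they are simple.

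Fix $j$. The number $\mu_j$ depends continuously on $(a,\kappa)$ in the connected region $\Omega=\{a>-1,\ \kappa<1+a\}$. The conditions $C(\mu_j)=0$ and $D(\mu_j)=0$ define two disjoint closed subsets that cover $\Omega$. One of them is therefore all of $\Omega$.

To decide which, take $\kappa=2j$ and $a$ large. Then $\mu_j=0$ by (7). By (20), $C(0)=0$ if and only if $j\ge0$. □

## 4 The Equation of State and the Number of Solutions

### 4.1 Proof of Theorem 3

By (11) we may assume $0<\kappa<1+a$. Then $\mu_{-1}<\mu_0<0$, and $\mu_1>0$ if and only if $\kappa<2$.

We first show that

$$v>0\ \text{ on }[0,\infty)\qquad\text{for }\mu>\mu_{-1}.\tag{24}$$

Equation (8) can be written as

$$\big(x^{-a}e^{x^2/2}v'\big)'=(\kappa+\mu/x)\,x^{-a}e^{x^2/2}v .$$

For $\mu\ge0$, the inequalities $v>0$ and $v'<0$ therefore propagate from infinity towards the origin. Zeros of $v$ in $(0,\infty)$ are simple and cannot come in from infinity. Moreover $v(0)\ne0$ for $\mu>\mu_{-1}$, by Proposition 7. So the number of zeros is constant on this range, which proves (24).

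*Necessity.* Let $\rho$ be an $h$-solution and $\mu=\kappa m_1$. By (13) and (19),

$$\rho(x)=\frac{C(\pm\mu)}{\pi\kappa}\,\frac{|x|^ae^{-x^2/2}}{|u(x;\mu)|^2},\qquad\pm x>0.\tag{25}$$

Thus $\mu$ determines $\rho$, both $C(\pm\mu)$ are positive, and

$$h=\log\frac{C(\mu)}{C(-\mu)}.\tag{26}$$

By (12), (13) and Lemma 6,

$$\Theta(\mu)=\pi\kappa\int_0^\infty\rho\,dx>0,$$

so $\mu>\mu_0$. Then (17) and (24) give $\operatorname{Im}u=C(\mu)v>0$ on $[0,\infty)$. The argument in (13) tends to $0$ at $+\infty$, so it stays in $(0,\pi)$ on this half-line. Hence $\Theta(\mu)<\pi$, that is, $\mu<\mu_1$.

The same reasoning applies to the reflected density. We conclude that $\pm\mu\in(\mu_0,\mu_1)$. This forces $\kappa<2$ and $|\mu|<r$.

*Sufficiency.* Let $\kappa<2$ and $|\mu|<r$. Then $\Theta(\mu)\in(0,\pi)$, so $\operatorname{Im}u(0)>0$. By (17) and (24), $C(\mu)>0$ and $\operatorname{Im}u>0$ on $[0,\infty)$.

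Follow the argument of $u$ around the first quadrant. It changes by $-\Theta$ along the positive real axis and by $\pi\kappa/2$ along the arc at infinity. By Lemma 6, it changes by $\Theta-\pi\kappa/2$ down the imaginary axis. The total is zero, so $u$ has no zero in the closed first quadrant. Applying this to $-\mu$ and using (18), we see that $u$ has no zero in the closed upper half-plane.

Define $\rho$ by (25). It is positive, and $(\arg u)'=-\pi\kappa\rho$ by (19). Since $\arg u$ runs from $\pi\kappa$ at $-\infty$ to $0$ at $+\infty$, the mass of $\rho$ is one. Clearly $\rho\in\mathcal P$.

The function

$$\log u(z)-\kappa\int\log(z-x)\rho(x)dx$$

is holomorphic in the upper half-plane and continuous up to the boundary. It is real on the boundary and tends to zero at infinity, so it vanishes. Thus $|u|=e^{\kappa\Phi_\rho}$ on $\mathbb R$, and (25) says that $\rho$ is an $h$-solution. By Section 2.1, $u$ solves (8) also with parameter $\kappa m_1$. Hence $\kappa m_1=\mu$.

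Finally, Lemma 4, Proposition 7 and Hadamard's theorem give

$$C(\mu)=C(0)\prod_{j\ge0}\Big(1-\frac\mu{\mu_j}\Big).$$

Inserting this in (26) yields (9). □

### 4.2 Proof of Theorem 1 (i) and (ii)

Solutions correspond to zeros of the odd function $h$ in $(-r,r)$. By (18), reflection sends $\rho_\mu$ to $\rho_{-\mu}$, so the only even solution is the one with $\mu=0$. For it,

$$|u(x)|=2^{\kappa/2}\Big|U\Big(\frac c2,\frac{1-a}2,-\frac{x^2}2\Big)\Big|.$$

Part (i) now follows from Theorem 3, (20) and (25).

For part (ii) we differentiate (9):

$$\frac12h'(\mu)=\frac{|\mu_0|}{\mu_0^2-\mu^2}-\sum_{j\ge1}\frac{\mu_j}{\mu_j^2-\mu^2}.\tag{27}$$

Since $\Theta(-\mu)=\pi\kappa-\Theta(\mu)$, we have $\Theta(|\mu_0|)=\pi\kappa$. Hence $|\mu_0|<\mu_1$ if and only if $\kappa<1$.

If $\kappa\ge1$, the term $j=1$ in (27) is at least as large as the first term. Then $h'<0$, and $\mu=0$ is the only zero.

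If $\kappa<1$, then $r=|\mu_0|$ and $h(\mu)\to+\infty$ as $\mu\uparrow r$. Moreover

$$\frac{r^2-\mu^2}2\,h'(\mu)=r-\sum_{j\ge1}\mu_j\,\frac{r^2-\mu^2}{\mu_j^2-\mu^2}$$

is strictly increasing on $[0,r)$, because $\mu_j>r$. There are two possibilities.

* If $h'(0)\ge0$, then $h$ is strictly increasing, and $\mu=0$ is its only zero.
* If $h'(0)<0$, then on $[0,r)$ the function $h$ first decreases and then increases. It has exactly one positive zero $\mu_*$, and it is negative precisely on $(0,\mu_*)$. We obtain $\rho_\pm=\rho_{\pm\mu_*}$ and $m_*=\mu_*/\kappa$.

By (26) and Lemma 5, $h'(0)=2C'(0)/C(0)$ is a positive multiple of $T(a,-\kappa)$. It remains to find the sign of $T$ for $0<\kappa<1$. Writing the terms of (5) with $n\ge1$ as beta integrals gives

$$T(a,-\kappa)=1-\Big[\frac\kappa{2\pi}\,\mathrm B\Big(\frac{1-\kappa}2,\frac12\Big)\Big]^2\int_0^1\!\!\int_0^1\frac{1-(1-pq)^{a/2}}{(pq)^{1+\kappa/2}\sqrt{(1-p)(1-q)}}\,dp\,dq.\tag{28}$$

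For $a\le0$ we get $T\ge1$.

Let $a>0$. The prefactor and the integral are both positive and have positive derivative in $\kappa$. The prefactor runs from $0$ to $\infty$. So $T$ decreases from $1$ to $-\infty$, and it has exactly one zero $\kappa_*=-c_*$, which is simple.

For fixed $\kappa$, the integral increases strictly from $0$ to $\infty$ as $a$ runs through $(0,\infty)$. This gives the stated dependence of $c_*$ on $a$. □

### 4.3 Even integer $a$

Let $a$ be a positive even integer and let $\mu$ be real. The exponents at the origin differ by an integer, so

$$u(z)/u(0)=g(z)+(\ell\log z+b)f(z).$$

Here $b\in\mathbb C$, the number $\ell$ is real, and $g$ is a real power series with $g(0)=1$. Substitution in (8) gives

$$g_k=\frac{P_k(\mu)}{k!\,(-a)_k}\quad(k\le a),\qquad(1+a)\ell=\frac{P_{a+1}(\mu)}{(a!)^2}.$$

On passing from the positive to the negative axis, $\log z$ gains $i\pi$, and $x^a=|x|^a$. Letting $x\to0$ from both sides in (19), we obtain

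$$C(\mu)-C(-\mu)=\frac{\pi\,|A(\mu)|^2}{(a!)^2}\,P_{a+1}(\mu).$$

As $A$ has no real zeros, $P_{a+1}(\mu_*)=0$. For $a=2$ we have $P_3=\mu(\mu^2+2+4c)$ and $T=(1+2c)/(1+c)^2$. This gives the formulas of Section 1.

## 5 The Free Energy and the Large-$N$ Limit

### 5.1 Convergence to minimisers

The following is the usual mean field limit. We adapt the arguments of [9, 13, 14] to our weight.

**Lemma 8.** *Let $0<\kappa<\min(1,1+a)$. The laws of the empirical measures under $\mathbf P_N$ are tight, and every limit point is concentrated on minimisers of $F$. In particular minimisers exist. Every minimiser is a solution.*

*Proof.* Let $\lambda$ be the probability measure proportional to $e^{-V_a}dx$, and let $H$ denote relative entropy. Then $\mathcal P=\{\rho:H(\rho|\lambda)<\infty\}$. Up to a constant, $F[\rho]=H(\rho|\lambda)+\kappa\int\Phi_\rho\,\rho\,dx$.

Choose $q>1$ with $q\kappa<\min(1,1+a)$. Then

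$$\sup_{y}\int|x-y|^{-s}d\lambda(x)\le K\qquad(0\le s\le q\kappa).\tag{29}$$

For $n\in\{N-2,N\}$ put $W_n=\prod_{i<j\le n}|x_i-x_j|^{-2\kappa/N}$, and take norms with respect to $\lambda^{\otimes n}$. Jensen's inequality gives $\|W_n\|_1\ge K^{-N}$. By the inequality of arithmetic and geometric means,

$$W_n^q\le\frac1n\sum_{i}\prod_{j\ne i}|x_i-x_j|^{-q\kappa n/N},$$

so $\|W_n\|_q\le K^N$ by (29). Hence the probability density $W_n/\|W_n\|_1$ has relative entropy $O(N)$. By superadditivity, its marginals of fixed order have bounded relative entropy, and thus bounded second moments. This proves tightness. With Jensen's inequality it also gives $\|W_N\|_1\ge K^{-1}\|W_{N-2}\|_1$.

We next bound the two-particle marginal. Apply Hölder's inequality with exponent $N/4$ to the factors that join the last two particles to the others. By Cauchy–Schwarz and (29), their norm is bounded uniformly in the two positions. By interpolation between $L^1$ and $L^q$,

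$$\|W_{N-2}\|_{N/(N-4)}\le K\|W_{N-2}\|_1 .$$

So for large $N$ the two-particle marginal of $\mathbf P_N$ has density at most $K|x-y|^{-2\kappa/N}$ with respect to $\lambda^{\otimes2}$. In particular, $\log|x_1-x_2|$ is uniformly integrable.

Let $\Pi$ be a limit point of the laws of the empirical measures. Along the subsequence, the $k$-particle marginals converge to $\int\rho^{\otimes k}d\Pi(\rho)$. The mean entropy is lower semicontinuous and affine, see [14], so

$$\liminf N^{-1}H(\mathbf P_N|\lambda^{\otimes N})\ge\int H(\rho|\lambda)\,d\Pi(\rho).$$

The mean interaction energy converges by uniform integrability. Comparing $\mathbf P_N$ with product measures in the Gibbs variational principle now gives $\int F\,d\Pi\le\inf F$. The left-hand side is finite, so $\Pi$ is concentrated on minimisers.

A minimiser is positive almost everywhere, since $s\log s$ has slope $-\infty$ at zero. Variations $\rho(1+\varepsilon\eta)$, with $\eta$ bounded and $\int\eta\rho\,dx=0$, then give (4). □

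### 5.2 Proof of Theorem 1 (iii), (iv) and of Corollary 2

By (25), the asymptotics of $u$ and Cauchy's estimates, $\partial_\mu\log\rho_\mu$ is bounded in $x$, locally uniformly in $\mu$. We may therefore differentiate $F[\rho_\mu]$ under the integral. The function $\log\rho_\mu+V_a+2\kappa\Phi_{\rho_\mu}$ equals $\frac h2\operatorname{sgn}x$ up to a constant, and the mass of the positive half-line is $\Theta/(\pi\kappa)$. Hence

$$F[\rho_\mu]-F[\rho_0]=\frac1{\pi\kappa}\int_0^\mu h(s)\,\Theta'(s)\,ds.\tag{30}$$

Since $h<0$ on $(0,\mu_*)$, we have $F[\rho_+]=F[\rho_-]<F[\rho_0]$ whenever $\rho_\pm$ exist. Together with Lemma 8 and the list of solutions, this proves (iii). Corollary 2 follows from Lemma 8 and the invariance of $\mathbf P_N$ under reflection.

Now let $a>0$. Near $(\mu,\kappa)=(0,\kappa_*)$ the function $h$ is analytic, by (26). Write

$$h=h_1(\kappa)\mu+h_3(\kappa)\mu^3+O(\mu^5).$$

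Section 4.2 shows that $h_1(\kappa_*)=0$ and $h_1'(\kappa_*)<0$. At $\kappa_*$ we have $\sum_{j\ge1}\mu_j^{-1}=r^{-1}$ and $\mu_j>r$ for $j\ge1$. Therefore

$$h_3(\kappa_*)=\frac23\Big(r^{-3}-\sum_{j\ge1}\mu_j^{-3}\Big)>0.$$

Apply the implicit function theorem to $h/\mu$ in the variable $\mu^2$. It gives $\mu_*^2\sim-h_1(\kappa)/h_3(\kappa_*)$ as $\kappa\downarrow\kappa_*$. By (30),

$$F[\rho_\pm]-F[\rho_0]\sim-\frac{\Theta'(0)\,h_1(\kappa)^2}{4\pi\kappa_*\,h_3(\kappa_*)}.$$

These are the first two assertions of (iv).

It remains to let $\kappa\uparrow1$. At $\kappa=1$ and $\mu=\sqrt a$, the solution of (8) is $u=z-\sqrt a$. Lemma 6 gives $\Theta(\sqrt a)=\pi$, so $r=\mu_1=\sqrt a$ at this coupling.

By Section 4.2, $h<0$ on $(0,\sqrt a)$ when $\kappa=1$. By continuity in $\kappa$, each fixed $\mu\in(0,\sqrt a)$ satisfies $\mu<\mu_*<r$ once $\kappa<1$ is close enough to $1$. Hence $m_*\to\sqrt a$. By (11), the variance of $\rho_\pm$ is $1+a-\kappa-m_*^2$, which tends to zero. Thus $\rho_\pm\to\delta_{\pm\sqrt a}$. □

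## References

[1] M. Ahrend, E. Lenzmann. Uniqueness for the nonlocal Liouville equation in $\mathbb R$. J. Funct. Anal. 283 (2022), 109712.

[2] G. Akemann, S.-S. Byun. The high temperature crossover for general 2D Coulomb gases. arXiv:1808.00319.

[3] R. Allez, J.-P. Bouchaud, A. Guionnet. Invariant beta ensembles and the Gauss–Wigner crossover. Phys. Rev. Lett. 109 (2012), 094102.

[4] R. Allez, J.-P. Bouchaud, S. N. Majumdar, P. Vivo. Invariant β-Wishart ensembles, crossover densities and asymptotic corrections to the Marčenko–Pastur law. J. Phys. A 46 (2013), 015001.

[5] L. Battaglia, M. Cozzi, A. J. Fernández, A. Pistoia. Non-uniqueness for the nonlocal Liouville equation in $\mathbb R$ and applications. arXiv:2211.12106.

[6] C. M. Bender, G. V. Dunne. Quasi-exactly solvable systems and orthogonal polynomials. J. Math. Phys. 37 (1996), 6–11.

[7] A. Blanchet, V. Calvez, J. A. Carrillo. Convergence of the mass-transport steepest descent scheme for the subcritical Patlak–Keller–Segel model. SIAM J. Numer. Anal. 46 (2008), 691–721.

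[8] R. C. Brower, N. Deo, S. Jain, C.-I Tan. Symmetry breaking in the double-well Hermitian matrix models. arXiv:hep-th/9212127.

[9] E. Caglioti, P.-L. Lions, C. Marchioro, M. Pulvirenti. A special class of stationary flows for two-dimensional Euler equations: a statistical mechanics description. Commun. Math. Phys. 143 (1992), 501–525.

[10] A. Chodron de Courcel, M. Rosenzweig, S. Serfaty. The attractive log gas: stability, uniqueness, and propagation of chaos. Commun. Amer. Math. Soc. 5 (2025), 695–773.

[11] A. DelaTorre, G. Mancini, A. Pistoia, L. Provenzano. Non-degeneracy of the bubble in a fractional and singular 1D Liouville equation. arXiv:2404.14119.

[12] P. Dorey, C. Dunning, R. Tateo. Spectral equivalences, Bethe ansatz equations, and reality properties in $\mathcal{PT}$-symmetric quantum mechanics. J. Phys. A 34 (2001), 5679–5704.

[13] M. K.-H. Kiessling. Statistical mechanics of classical particles with logarithmic interactions. Comm. Pure Appl. Math. 46 (1993), 27–56.

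[14] J. Messer, H. Spohn. Statistical mechanics of the isothermal Lane–Emden equation. J. Stat. Phys. 29 (1982), 561–578.

[15] F. W. J. Olver. Asymptotics and Special Functions. Academic Press, 1974.

[16] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, C. W. Clark (eds.). NIST Handbook of Mathematical Functions. Cambridge University Press, 2010.

[17] Y. Sibuya. Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient. North-Holland, 1975.

[18] J. Watkins. Spectral zeta functions of a 1D Schrödinger problem. J. Nonlinear Math. Phys. 19 (2012).
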